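# The Complexity of Distributionally Robust Supply Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duque, Mehrotra, and Morton test their distributionally robust two-stage models on a supply-allocation problem, solving mixed-integer or non-convex quadratic subproblems along the way. We ask whether that problem is itself hard. Let the support be $\mathbb R^m$ or a box, and let the transport cost be a sum of terms $\varphi(\xi_d-\xi'_d)$, where $\varphi$ is a fixed convex, rational, piecewise polynomial function that vanishes only at zero. We show that the problem is solvable in polynomial time if $\varphi$ is piecewise linear on $[0,\infty)$, and is NP-hard otherwise. In the hard cases, which include the squared Euclidean cost, it is NP-hard even to decide whether robustness changes the sample average allocation. This holds with ten scenarios and with shipping costs equal to distances in the unit square. The reduction requires exponentially fine precision, and we give a fully polynomial approximation scheme for quadratic costs whose matrix has an entrywise nonnegative inverse. Our main step shows that finding a Euclidean farthest point under a planar system of difference constraints is NP-hard.

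**Keywords:** Distributionally robust optimization, optimal transport distance, network recourse, supermodularity, computational complexity.

## 1 Introduction

A distributionally robust two-stage program selects a first-stage decision against the least favorable distribution in an ambiguity set. When that set is an optimal transport ball around the data, the transport cost affects both the decision and the effort needed to find it. Duque, Mehrotra, and Morton [10] examine the first effect under right-hand-side uncertainty. If the cost is a norm and the support is unrestricted, the robust decision is that of the sample average approximation (SAA); see also [7], and see [8] for a counterexample to the extension to arbitrary conic supports. They therefore turn to two other models: an $L_1$ cost on a box, and a quadratic cost on $\mathbb R^m$. Their algorithms solve mixed-integer programs for the former and non-convex quadratic programs for the latter. All their experiments concern one problem, in which a commodity is allocated to facilities in the unit square and later shipped to demand sites.

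Is this supply-allocation problem hard, and does the answer depend on the transport cost? The hardness results for general linear recourse in [13, 22] do not say, for two reasons. First, hardness of the optimal value need not imply hardness of the decision. With a Euclidean-norm cost on $\mathbb R^m$, the value is NP-hard to compute, yet the decision comes from the SAA problem [10, 13]. Second, the dual region of the supply-allocation problem is described by difference constraints. It is a lattice, and the separation problems maximize supermodular functions over it. The usual hardness proofs for norm maximization, such as [5], do not respect this structure.

Supermodularity is a known source of algorithms. Long, Qi, and Zhang [15] exploit it in two-stage models with moment information. Natarajan, Padmanabhan, and Ramachandra [16] use submodular minimization to obtain polynomial algorithms for discrete uncertainty and pseudo-polynomial additive approximations for continuous uncertainty; see also [2]. Ahuja, Hochbaum, and Orlin [1] optimize arbitrary separable functions of node potentials in pseudo-polynomial time. Exact continuous problems are less well understood. For example, the complexity of minimizing a submodular quadratic over a box is listed as open in [6].

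We classify the supply-allocation problem for separable costs built from one convex, rational, piecewise polynomial function $\varphi$ that vanishes only at zero, on $\mathbb R^m$ or a box. The problem is polynomially solvable if $\varphi$ is piecewise linear on $[0,\infty)$, which covers the box model of [10]. Otherwise, it is NP-hard to tell whether the robust model departs from the SAA decision. Hardness also holds for $\varphi(z)=|z|^p$ with any rational $p>1$. The hard instances have Euclidean shipping costs, and the same sample size, shortage penalty, and holding cost as the experiments in [10]. They use exponentially fine precision. For quadratic costs whose matrix has an entrywise nonnegative inverse, we complement this with a fully polynomial scheme whose error is relative to the price of robustness.

The two algorithms follow the submodular approach just described. The main contribution is the hardness result. Its difficulty is that every demand site carries the same curvature, so a reduction cannot introduce auxiliary sites on which the objective is linear. We overcome this by converting curvature at one scale into large kinks at a much smaller scale, doubling the number of kinks each time.

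Section 2 states the model, and Section 3 gives the algorithms. Section 4 proves hardness of a farthest-point problem, which Section 5 embeds in supply allocation. Section 6 offers concluding remarks.

### Notation

We write $[n]=\{1,\ldots,n\}$ and $a^+=\max\{a,0\}$. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. A function $f$ is supermodular if $f(a\vee b)+f(a\wedge b)\ge f(a)+f(b)$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. Theorem numbers for [10] refer to its September 2020 version.

## 2 Distributionally robust supply allocation

Let $\mathcal G$ be a set of facilities and $\mathcal D$ a set of $m$ demand sites. Shipping one unit from $g$ to $d$ costs $c_{gd}$, subcontracting costs $\rho$, and holding costs $h$. For an allocation $x\ge0$ and demand $\xi$, the recourse cost in [10] is

$$
\begin{aligned}
V(x,\xi)=\min_{y,u,v\ge0}\ &\sum_{g,d}c_{gd}y_{gd}+\rho\sum_d u_d+h\sum_g v_g\\
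\text{s.t. }&\sum_d y_{gd}+v_g=x_g\ \ \forall g,\qquad \sum_g y_{gd}+u_d\ge\xi_d\ \ \forall d .
\end{aligned}
$$

By duality, $V(x,\xi)=\max_{(\alpha,\beta)\in\Pi}\{\alpha^\top x+\beta^\top\xi\}$, where

$$
\Pi=\{(\alpha,\beta):\ \alpha_g+\beta_d\le c_{gd},\ \ -\rho\le\alpha_g\le h,\ \ 0\le\beta_d\le\rho\ \ \forall g,d\}.
$$

For a given $\beta$, an optimal choice of $\alpha$ is

$$
\alpha_g(\beta)=\min\Big\{h,\ \min_d\,(c_{gd}-\beta_d)\Big\}. \tag{1}
$$

Let $\mathcal P$ contain the distributions on $\Xi$ to which the empirical distribution of $\xi^1,\ldots,\xi^n$ can be transported at expected cost at most $\varepsilon$, under a cost function $c(\cdot,\cdot)$. Our problem is

$$
z^*=\min_{0\le x\le\ell}F(x),\qquad F(x)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[V(x,\xi)]. \tag{2}
$$

The SAA problem replaces $F(x)$ by $\frac1n\sum_\sigma V(x,\xi^\sigma)$, and has optimal value $z_{\rm SAA}\ge0$. All our transport costs are continuous, nonnegative, and zero only on the diagonal. Strong duality [4] then gives

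$$
F(x)=\min_{\gamma\ge0}\Big\{\varepsilon\gamma+\frac1n\sum_{\sigma\in[n]}\mathcal V(x,\gamma,\xi^\sigma)\Big\},\qquad
\mathcal V(x,\gamma,\xi^\sigma)=\sup_{\xi\in\Xi}\{V(x,\xi)-\gamma c(\xi,\xi^\sigma)\}. \tag{3}
$$

The first two assumptions below are always in force. We invoke the other two where needed.

(A.1) The data are rational and encoded in binary, with $c_{gd},\ell_g,\xi^\sigma_d\ge0$ and $\rho,h,\varepsilon>0$.

(A.2) The support $\Xi$ is $\mathbb R^m$ or a bounded rational box containing the scenarios.

(A.3) The cost is $c(\xi,\xi')=\sum_d\varphi(\xi_d-\xi'_d)$, where $\varphi:\mathbb R\to\mathbb R$ is convex, $\varphi(0)=0$, and $\varphi>0$ elsewhere.

(A.4) There is a rational $z_0>0$ near which $\varphi$ is $C^3$, such that $\varphi''(z_0)>0$ and $\varphi(z_0),\varphi'(z_0),\varphi''(z_0)$ are rational.

For rational $p>1$, the function $|z|^p$ satisfies (A.4) with $z_0=1$. It yields the Wasserstein ball of order $p$ under the $L_p$-norm.

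## 3 Reformulations and algorithms

After the substitution $\alpha\mapsto-\alpha$, the polytope $\Pi$ is closed under $\vee$ and $\wedge$. We combine this observation with three standard facts.

(F.1) Maximizing a supermodular function on a sublattice over some of its variables leaves a supermodular function of the others [21].

(F.2) A supermodular function on a product of explicitly listed finite chains can be maximized in polynomial time, given a polynomial-time evaluation oracle. This is submodular minimization over a ring family [18].

(F.3) A linear program whose constraints have polynomial encoding length can be solved exactly in polynomial time if its separation problem can be [12].

### 3.1 Piecewise linear transport costs

**Theorem 1.** *Assume (A.1)–(A.3), and let $\varphi$ be piecewise linear on $[0,\infty)$, with finitely many explicitly given rational pieces. Then problem (2) can be solved exactly in polynomial time.*

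*Proof.* Since $V(x,\cdot)$ is nondecreasing, we may restrict (3) to $\xi\ge\xi^\sigma$. First let $\Xi$ be bounded. Let $T_d^\sigma$ consist of $\xi_d^\sigma$, the upper limit of coordinate $d$, and the points between them at which $\varphi(\,\cdot-\xi^\sigma_d)$ has a breakpoint. On each cell of the grid $T^\sigma=\prod_dT_d^\sigma$, the function maximized in (3) is convex. Its maximum is therefore attained in $T^\sigma$, as observed for the $L_1$ cost in [8].

Now let $\Xi=\mathbb R^m$, and let $\varphi'_\infty$ be the last slope of $\varphi$. In each coordinate, $V(x,\cdot)$ has slopes at most $\rho$ and eventual slope $\rho$. Hence $\mathcal V$ is finite exactly when $\gamma\ge\rho/\varphi'_\infty$. Under this constraint, moving past the last breakpoint never helps, and we use the same grid without an upper limit.

In either case, (2) amounts to minimizing $\varepsilon\gamma+\frac1n\sum_\sigma\nu^\sigma$ subject to the bounds on $(x,\gamma)$ and

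$$
\nu^\sigma\ge\alpha^\top x+\beta^\top\xi-\gamma c(\xi,\xi^\sigma)\qquad\forall\sigma\in[n],\ \xi\in T^\sigma,\ (\alpha,\beta)\in\operatorname{ext}(\Pi).
$$

The function $\alpha^\top x+\beta^\top\xi$ is supermodular in $(-\alpha,\beta,\xi)$. By (F.1), $V(x,\cdot)$ is supermodular, and it remains so after subtracting a separable function. Thus (F.2) solves the separation problem, and (F.3) applies. □

**Remark 1.** For the $L_1$ cost on a box, each $T^\sigma_d$ has at most two elements. On supply-allocation instances, the mixed-integer program of [10, Theorem 3] can thus be replaced by one submodular minimization over subsets of $\mathcal D$.

### 3.2 Quadratic transport costs

Let $\Xi=\mathbb R^m$ and $c(\xi,\xi')=\frac12(\xi-\xi')^\top C(\xi-\xi')$, with $C$ rational and positive definite. With $t=1/\gamma$, [10, Theorem 4] expresses $\mathcal V$ as

$$
\mathcal V_\sigma(x,t)=\max_{(\alpha,\beta)\in\Pi}\Big\{\alpha^\top x+\beta^\top\xi^\sigma+\frac t2\beta^\top C^{-1}\beta\Big\}. \tag{4}
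$$

Suppose $C^{-1}$ is entrywise nonnegative. This includes $C=I$, and Mahalanobis costs for nonnegatively correlated demands.

Fix an accuracy $\eta$ with $1/\eta$ a positive integer, and let $N_0$ be a common denominator of $\rho$, $h$, and the $c_{gd}$. Let $T$ consist of $0$, $\rho$, and the numbers $(1+\eta)^j/N_0\le\rho$ for $j=0,1,\ldots$. Define

$$
\begin{aligned}
\widehat{\mathcal V}_\sigma(x,t)&=\max\Big\{\alpha^\top x+\beta^\top\xi^\sigma+\frac t2q^\top C^{-1}q:\ (\alpha,\beta)\in\Pi,\ q\in T^m,\ q\le\beta\Big\},\\
f(t)&=\min_{0\le x\le\ell}\frac1n\sum_\sigma\widehat{\mathcal V}_\sigma(x,t).
\end{aligned}
$$

**Algorithm 1** Approximation scheme under a quadratic cost

1. Set $S=\rho^2\mathbf 1^\top C^{-1}\mathbf 1$, $\underline t=\min\{1,2\varepsilon/S\}$, and $\bar t=1+2(\varepsilon+z_{\rm SAA}+\rho\mathbf 1^\top\ell)/S$.
2. For each $t=\underline t(1+\eta)^j\le\bar t$, $j=0,1,\ldots$, compute $f(t)$ and a minimizer $x(t)$.
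3. Return $\hat x=x(\hat t)$, where $\hat t$ minimizes $\varepsilon/t+f(t)$ over these values.

**Theorem 2.** *Assume (A.1), let $\Xi=\mathbb R^m$, and use a quadratic cost with $C^{-1}$ entrywise nonnegative. Algorithm 1 runs in time polynomial in the input length and $1/\eta$, and*

$$
F(\hat x)-z_{\rm SAA}\le(1+\eta)^3(z^*-z_{\rm SAA}).
$$

*Proof.* Every $q\in T^m$ is compatible with $(-\rho\mathbf 1,\rho\mathbf 1)\in\Pi$. By (F.1) and the sign condition on $C^{-1}$, maximizing over $(\alpha,\beta)$ leaves a supermodular function of $q$. Hence (F.2) and (F.3) compute $f(t)$ and $x(t)$. Both geometric grids have polynomial length and encoding size.

The maximum in (4) is attained at a vertex. By total unimodularity, the coordinates of that vertex are multiples of $1/N_0$. Rounding $\beta$ down to $T^m$ therefore gives $\beta/(1+\eta)\le q\le\beta$. The quadratic form is nondecreasing on $\mathbb R^m_+$, so

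$$
\mathcal V_\sigma\big(x,t/(1+\eta)^2\big)\le\widehat{\mathcal V}_\sigma(x,t)\le\mathcal V_\sigma(x,t). \tag{5}
$$

The function $f$ is nondecreasing and $S/2$-Lipschitz, with $f(0)=z_{\rm SAA}$ and $f(t)\ge tS/2-\rho\mathbf 1^\top\ell$. Thus $\varepsilon/t+f(t)$ is nonincreasing on $(0,\underline t]$, and beyond $\bar t$ it exceeds its value at $t=1$. It has a minimizer $t^*\in[\underline t,\bar t]$, and step 2 tries a point of $[t^*/(1+\eta),t^*]$. Taking $\gamma=(1+\eta)^2/\hat t$ in (3), and using (5) and $f\ge z_{\rm SAA}$, we obtain

$$
\begin{aligned}
F(\hat x)-z_{\rm SAA}&\le(1+\eta)^2\big[\varepsilon/\hat t+f(\hat t)-z_{\rm SAA}\big]\\
&\le(1+\eta)^3\big[\varepsilon/t^*+f(t^*)-z_{\rm SAA}\big]\le(1+\eta)^3(z^*-z_{\rm SAA}).\qquad\square
\end{aligned}
$$

**Remark 2.** The sign condition cannot simply be dropped unless P = NP. Take $\mathcal G=\mathcal D$, $c_{dd}=0$, all other $c_{gd}=\rho$, $n=1$, and $\ell=\xi^1=\mathbf 1$. Then $V(x,\xi)=\rho\sum_d(\xi_d-x_d)^+$, $z_{\rm SAA}=0$, and

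$$
z^*=\rho\Big(2\varepsilon\max_{y\in\{0,1\}^m}y^\top C^{-1}y\Big)^{1/2}.
$$

The proof above also estimates $z^*-z_{\rm SAA}$ within a factor $(1+\eta)^3$. If $C^{-1}$ is a graph Laplacian plus $I/(2m)$, such an estimate with inverse-polynomial $\eta$ determines the size of a maximum cut.

## 4 Farthest points under difference constraints

Consider a graph with a root $r$, a variable $p_v$ at each node, and the problem

$$
\max_{p\in P}\ E(p)=\tfrac12\|p\|^2+b^\top p,\qquad P=\{p:\ p_r=0,\ \ p_u-p_v\le\kappa_{uv}\ \ \forall(u,v)\in\mathcal A\}. \tag{6}
$$

This asks for a point of $P$ farthest from $-b$. We prove that it is NP-hard using two lemmas.

The first builds a function with exponentially many equally spaced kinks, which we call a *comb*. Its ingredients are familiar: folding constructions [3, 23], relaxed comparators [11], and networks with exponentially many breakpoints [9, 24]. The additional point is that a comparator preserves the sum of squares. This lets us account exactly for the quadratic terms of the auxiliary nodes.

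**Lemma 1.** *Let $K\ge1$ and $M=2^K$, and let $1\le a\le q\le M$ be integers. Let $Q>0$, $R\ge M^2Q$, and $\lambda>10K^2R$ be rational. In polynomial time we can attach $2K$ new nodes to an edge $uv$, with difference constraints and linear objective coefficients, so that the following holds. Whenever $|p_u|,|p_v|\le R$ and $p_u-p_v\le MQ$, the new variables have a nonempty bounded feasible set, and their maximum contribution to $E$ is*

$$
\frac K2(p_u^2+p_v^2)-\lambda\sum_{k\ge1,\ k\equiv a\ (\mathrm{mod}\ q)}(p_u-p_v-kQ)^+ \tag{7}
$$

*plus a known affine function of $(p_u,p_v)$. The attached graph is a chain of copies of $K_4$, glued along edges.*

*Proof.* Put $H_0=p_u$ and $L_0=p_v$. Let $\omega_1=2^{K-1}qQ+(a-q)Q$, and let $\omega_j=2^{K-j}qQ$ for $j\ge2$. Then $0<\omega_j\le R$. For $j\in[K]$, introduce variables $H_j,L_j$ with

$$
H_j\ge\max\{H_{j-1}-\omega_j,\,L_{j-1}\},\qquad L_j\le\min\{H_{j-1}-\omega_j,\,L_{j-1}\},\qquad \tau_j:=H_j-L_j\le3R. \tag{8}
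$$

These are difference constraints. They place $H_j$ and $L_j$ within $3R$ of $L_{j-1}$, so $|H_j|,|L_j|\le4KR$. Call level $j$ *tight* if the first two relations in (8) are equalities. Making every level tight is feasible, because then $\tau_1\le3R$ and $\tau_j=|\tau_{j-1}-\omega_j|\le\max\{\tau_{j-1},\omega_j\}$ for $j\ge2$.

Choose the linear coefficients so that the new nodes contribute

$$
\sum_{j\in[K]}\Big[\tfrac12(H_j^2+L_j^2)+(K-j)\omega_{j+1}H_j\Big]-\lambda\sum_{j\in[K]}2^{K-j-1}\tau_j. \tag{9}
$$

We claim that every level is tight at a maximum. Otherwise, let $j$ be the last level that is not, and let $e>0$ be its total slack. Make it tight, and recompute the later levels so that they remain tight. This preserves feasibility. Sorting a pair is nonexpansive in the $L_1$-norm, so each pair $(H_i,L_i)$ moves by at most $e$ in that norm.

The first sum in (9) therefore falls by at most $5K^2Re$. The gap $\tau_j$ falls by $e$, and each later gap rises by at most $e$. The remaining term of (9) thus rises by at least

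$$
\lambda e\Big(2^{K-j-1}-\sum_{i=j+1}^K2^{K-i-1}\Big)=\frac{\lambda e}2>5K^2Re,
$$

which proves the claim.

At a tight level, $H_j^2+L_j^2=H_{j-1}^2+L_{j-1}^2-2\omega_jH_{j-1}+\omega_j^2$. Hence the first sum in (9) equals $\frac K2(p_u^2+p_v^2)-K\omega_1p_u$ plus a constant.

For the second sum, define $f_i(y)=\sum_{k=1}^{2^i-1}|y-kqQ|$. Pairing terms symmetric about the middle one gives

$$
f_i(y)=2^{i-1}\tau+f_{i-1}(\tau)+\text{constant},\qquad \tau=|y-2^{i-1}qQ|.
$$

Iterating from $y=p_u-p_v-(a-q)Q$ shows that $\sum_j2^{K-j-1}\tau_j$ equals $\frac12f_K(y)$ plus a constant. Up to an affine function, this is the sum of the first $M-1$ positive parts in (7). The others vanish because $a+(M-1)q\ge M$. □

Canceling a parabola by a polyhedral function is a classical route to hardness [17]. Here it cannot be used directly: Lemma 1 requires kinks far too large for the available curvature to offset. The next lemma supplies kinks that can offset them.

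**Lemma 2.** *Let $W>0$, $0<2D'<D$, and $Q=D-2D'$. For an integer $I\ge1$ and numbers $\mu_k\ge0$, let*

$$
\Psi(s)=\frac W2s^2+\sum_{k=1}^{I-1}\mu_k(s-kD)^+.
$$

*Let $Z$ be continuous on $[0,IQ]$, with $Z(0)=0$ and slope $\Psi'((k+\frac12)D)$ on $[kQ,(k+1)Q]$. Then, for every $y\in\mathbb R$,*

$$
\max_{0\le\tau\le IQ}\{\Psi(y+\tau)-Z(\tau)\}
=\frac W2y^2+\sum_{k=1}^{I-1}\mu_k(y-2kD')^++WQ\sum_{k=0}^{I-1}\big(y-(2k+1)D'\big)^+. \tag{10}
$$

*Proof.* The objective is convex between consecutive multiples of $Q$. It suffices to compare the functions $f_k(y)=\Psi(y+kQ)-Z(kQ)$ for $0\le k\le I$.

By strict convexity of $\Psi$, the difference $f_{k+1}-f_k$ is increasing. At $y=(2k+1)D'$, it equals

$$
\Psi\big((k+1)D-D'\big)-\Psi(kD+D')-Q\,\Psi'\big((k+\tfrac12)D\big)=0,
$$

because $\Psi$ is quadratic on $[kD,(k+1)D]$. Thus $f_k$ is maximal on $[(2k-1)D',(2k+1)D']$, with the first and last intervals extended to half-lines.

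Since $y+kQ=kD+(y-2kD')$, the only possible kink of $f_k$ on its interval is at $2kD'$. It is present for $1\le k<I$ and has size $\mu_k$. At the switch from $f_k$ to $f_{k+1}$, the slope rises by $\Psi'((k+1)D-D')-\Psi'(kD+D')=WQ$. Away from these points the second derivative is $W$, and for $y\le D'$ the maximum is $Wy^2/2$. This gives (10). □

Taking $D'$ very small makes all the kinks in (10) large relative to their spacing, so Lemma 1 can implement the next application of Lemma 2.

**Theorem 3.** *Given a 3-CNF formula, one can construct in polynomial time an instance of (6) with integer data and a nonempty bounded $P$, together with a node $v^*$ and an integer $\theta$, such that:*

*(i) the constraint graph is planar and has treewidth at most three;*

*(ii) on $P$, the coordinate $p_{v^*}$ takes values strictly on both sides of $\theta$;*

*(iii) every maximizer has $p_{v^*}>\theta$ if the formula is satisfiable, and every maximizer has $p_{v^*}<\theta$ otherwise.*

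*Proof.* We first encode the formula by periodic functions, following an idea of Stockmeyer and Meyer [19]. Let an integer $k$ set the $i$th variable to true when the $i$th odd prime divides $k$. Let $\psi_0(k)$ be $1$ for even $k$ and $0$ for odd $k$. For each clause $j\in[J]$, let $\psi_j(k)$ be $2$ if $k$ is odd and violates that clause, and $0$ otherwise. The function $\psi_j$ has a period $q_j$ of polynomial magnitude, namely twice a product of at most three of these primes.

Let $M=2^K$ be the least power of two that is at least twice the product of all the primes used, and put

$$
\psi(k)=\frac{k}{2M}+\sum_{j=0}^J\psi_j(k),\qquad k=0,\ldots,M.
$$

We have $\psi(0)=1$. If the formula is unsatisfiable, then $0$ is the unique minimizer. If it is satisfiable, the product of the primes of the true variables has value at most $1/2$, so every minimizer is at least $1$.

Next, fix the scales

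$$
A=10K^2M^2+5,\qquad B=2(J+2)A,\qquad D_i=B^{K-i}\quad(0\le i\le K).
$$

Let $Q_i=D_i-2D_{i+1}\ge D_i/2$ for $i<K$, and let $Q_K=1$. Take a path with variables $s_0,\ldots,s_K$, followed by the root $s_{K+1}=0$, and impose

$$
0\le s_i-s_{i+1}\le2^iQ_i\qquad(0\le i\le K). \tag{11}
$$

Backward induction gives $0\le s_{i+1}\le s_i\le2^iD_i$.

We will attach $n_i$ combs to the $i$th edge, where $n_i=i$ for $i<K$ and $n_K=K+\sum_{j=0}^Jq_j$. On that edge we use Lemma 1 with $Q=Q_i$ and $R=M^2D_i$, so any weight exceeding $(A-5)D_i$ is admissible. Maximizing over the comb variables leaves the quadratic term $w_is_i^2/2$, where

$$
w_i=1+K(n_{i-1}+n_i),\qquad n_{-1}=0.
$$

These numbers do not depend on the comb weights. The linear coefficients on the path are still free. We can therefore make the remaining objective equal, up to a constant,

$$
\sum_{i=0}^K\Big[\frac{w_i}2s_i^2-Z_i(s_i-s_{i+1})\Big], \tag{12}
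$$

provided each $Z_i$ is, on its domain, an affine function plus $n_i$ combs with admissible weights.

Set $W_i=w_0+\cdots+w_i$ and $\Psi_0(s)=w_0s^2/2$. For $i<K$, let $Z_i$ be the function in Lemma 2 for $\Psi=\Psi_i$, $I=2^i$, $D=D_i$, and $D'=D_{i+1}$. Define

$$
\Psi_{i+1}(y)=\frac{w_{i+1}}2y^2+\max_{0\le\tau\le2^iQ_i}\{\Psi_i(y+\tau)-Z_i(\tau)\}.
$$

By induction, Lemma 2 gives

$$
\Psi_i(s)=\frac{W_i}2s^2+\sum_{k=1}^{2^i-1}\mu_{ik}(s-kD_i)^+,
$$

where $\mu_{ik}=W_{i-1-\nu}Q_{i-1-\nu}$ when $k\equiv2^\nu\pmod{2^{\nu+1}}$, for $0\le\nu<i$. In particular,

$$
\mu_{ik}\ge D_{i-1}/2=(J+2)AD_i. \tag{13}
$$

The slope of $Z_i$ jumps by $W_iD_i+\mu_{ik}$ at $kQ_i$. This is constant on each of the $i$ residue classes just listed, and it is an admissible weight by (13). Hence $Z_i$ has the required form.

For the last edge, let $Z_K$ interpolate $\Psi_K(k)+\psi(k)$ linearly between the integers $0,\ldots,M$. Its slope jump at an interior integer $k$ is

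$$
\big[W_K+\mu_{Kk}-(J+1)A\big]+\sum_{j=0}^J\big[A+\psi_j(k+1)-2\psi_j(k)+\psi_j(k-1)\big].
$$

The first bracket is at least $A$ and is realized by $K$ combs. The $j$th bracket in the sum is at least $A-4$ and has period $q_j$, so it is realized by $q_j$ combs. All these weights are admissible.

Maximizing (12) successively over $s_0,\ldots,s_{K-1}$ leaves $\Psi_K(s_K)-Z_K(s_K)$ on $[0,M]$. This function is strictly convex between consecutive integers and equals $-\psi(k)$ at each integer $k$. Its maximizers are exactly the minimizers of $\psi$. Properties (ii) and (iii) follow with $p_{v^*}=s_K$ and $\theta=1/2$.

The graph is obtained from a path by repeatedly gluing copies of $K_4$ along edges, which gives (i). It has polynomially many nodes. Each $Z_i$ is specified by its initial slope and its comb weights, all of polynomial encoding length. Finally, multiplying $\kappa$, $b$, and $\theta$ by a common denominator makes the data integral and scales the maximizers by the same factor. □

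## 5 Curved transport costs in supply allocation

Under (A.4), the separation problem is nearly quadratic in a small neighborhood of $\beta=\rho\mathbf 1$. We place an instance of (6) in that neighborhood. Because both $x$ and $\gamma$ are chosen optimally in (2)–(3), the construction must also control these variables.

**Theorem 4.** *Fix $\varphi$ satisfying (A.3) and (A.4). Given a 3-CNF formula, one can construct in polynomial time an instance of (2) and a rational allocation $x^\circ$ such that:*

*(i) $n=10$, $\rho=10$, $h=1$, and the shipping costs are Euclidean distances between rational points of the unit square, with irrational distances rounded up to any desired precision;*

*(ii) $x^\circ$ is the unique optimal solution of the SAA problem;*

*(iii) $x^\circ$ is the unique optimal solution of (2) if the formula is unsatisfiable, and is not optimal for (2) otherwise.*

*The support can be taken to be either $\mathbb R^m$ or a bounded box.*

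*Proof.* We proceed in five steps.

**Step 1: An extra node to control $\gamma$.** Start with the instance of Theorem 3. Translate its non-root coordinates by integers so that $p\le0$ on $P$. This preserves the form (6) and makes $\theta<0$. Let $R_0\ge1$ be an integer bound on $\sum_v|p_v|$ over $P$, of polynomial encoding length.

Add a node $o$ with $-8R_0\le p_o-p_r\le0$ and $b_o=4R_0$. Its contribution $p_o(p_o+8R_0)/2$ is zero at the endpoints and negative between them. Planarity and properties (ii) and (iii) of Theorem 3 are preserved. From now on $P$ and $E$ refer to the enlarged instance, which has $N$ nodes.

Let $R$ be the largest of $N$, $9R_0$, and all $|\kappa_{uv}|$ and $|b_v|$. Put $t_0=1/(8R)$ and $E_t(p)=E(p)+t\mathbf 1^\top p$. Suppose $|t|\le t_0$ and $p\in P$ satisfies

$$
E_t(p)\ge\max_PE_t-t_0. \tag{14}
$$

Then $E(p)\ge\max_PE-1/4$. The two polytopes obtained by cutting $P$ at $p_{v^*}=\theta$ are integral, so the maxima of $E$ over them lie in $\frac12\mathbb Z$. By Theorem 3 these maxima differ. Hence

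$$
p_{v^*}>\theta\ \text{ if the formula is satisfiable},\qquad p_{v^*}<\theta\ \text{ otherwise}. \tag{15}
$$

If $t=t_0$, moving $p_o$ to $0$ gains at least $t_0|p_o|$, so (14) forces $p_o\ge-1$. Similarly, $t=-t_0$ forces $p_o\le-8R_0+1$. Thus

$$
\mathbf 1^\top p\ge-2R_0\ \text{ if }t=t_0,\qquad \mathbf 1^\top p\le-7R_0\ \text{ if }t=-t_0. \tag{16}
$$

**Step 2: Demand sites.** A planar graph on $N$ nodes has a visibility representation on an $O(N)\times O(N)$ integer grid, computable in polynomial time [20]. Nodes are disjoint horizontal segments, and edges are vertical segments whose interiors meet no other segment. By first triangulating the graph and taking $v^*$ last in the $st$-numbering, we can place $v^*$ in the top row. Assign the interior grid points of each vertical segment to one of its two nodes. This gives disjoint connected sets, one per node, with adjacent nodes having adjacent sets.

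We now equalize their sizes. Replace each grid point by a $B'\times B'$ block, where $B'$ is odd, polynomially bounded, and at least twice the number of grid points. For each node $v$, start with the central rows and columns of its blocks. They form a connected set of at most $m_0=(B')^2$ points, and the required adjacencies persist. Grow this set within its blocks to a connected set $\mathcal D_v$ of exactly $m_0$ points.

These $m=Nm_0$ points are the demand sites. Write $b_d=b_v$ for $d\in\mathcal D_v$. Choose $d_r\in\mathcal D_r$, and choose $d^*\in\mathcal D_{v^*}$ in the top row. Scale the grid to a rational, inverse-polynomial spacing $\Delta$ so that its diameter is at most $1/100$.

Impose each constraint of $P$ on one adjacent pair of sites from the corresponding sets. Also impose $p_d-p_{d'}\le0$ on every ordered adjacent pair within a set $\mathcal D_v$. Let $\mathcal A'$ list the resulting triples $(d,d',\kappa)$, each meaning $p_d-p_{d'}\le\kappa$. The solutions with $p_{d_r}=0$ are constant on each $\mathcal D_v$, and we identify them with the points of $P$.

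**Step 3: Facilities, scenarios, and radius.** Define

$$
u_0=\varphi'(z_0),\qquad \chi=\frac{u_0}{\rho\,\varphi''(z_0)},\qquad \Lambda=2mz_0+2,\qquad \delta=\delta_\varphi\Delta^2R^{-5}.
$$

Here $\delta_\varphi>0$ is a sufficiently small rational constant. It depends only on $\varphi$, as do all constants in the $O(\cdot)$ terms below. In particular, we require $\delta R\le\Delta^2/10$ and $\chi\delta R<z_0$. There are three kinds of facility, each of capacity $\Lambda$.

- For each $(d,d',\kappa)\in\mathcal A'$, put a facility on the segment $dd'$, at distance $(\Delta+\delta\kappa)/2$ from $d$. Its designated sites are $d$ and $d'$, and its home is $d'$.
- For each site $d$, put a facility at distance $\Delta/4$ from $d$ along a grid line. Its designated site and its home are both $d$.
- Put a facility $g^*$ directly above $d^*$, at distance $c^*=1+\delta\theta/10<1$. Its designated site is $d^*$.

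Rotate the upward direction to $(3/5,4/5)$ and move $d^*$ to $(1/10,1/10)$. All locations are now rational points of the unit square. Distances to designated sites are rational. For each facility, every other site is at least $\Delta^2/3$ farther away than its designated sites. This lower bound is all we use about the other distances, so they may be rounded up.

Let $x^\circ_{g^*}=0$ and $x^\circ_g=\Lambda$ for $g\ne g^*$. Let $k_d\ge1$ count the facilities whose home is $d$, plus one if $d=d_r$. Set

$$
\xi^\sigma=\frac\sigma{10}\mathbf 1\quad(\sigma\in[9]),\qquad \xi^{10}_d=\Lambda k_d-z_0+\chi\delta b_d,\qquad
\varepsilon=\frac{m\varphi(z_0)-4u_0\chi\delta m_0R_0}{10}.
$$

These numbers are positive and have polynomial encoding length. For now let $\Xi=\mathbb R^m$.

**Step 4: The separation problems at $x^\circ$.** Let $\Gamma(y,\gamma)=\sup_z\{yz-\gamma\varphi(z)\}$. By (1) and (3),

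$$
\mathcal V(x,\gamma,\xi^\sigma)=\sup_{\beta\in[0,\rho]^m}\Big\{x^\top\alpha(\beta)+\beta^\top\xi^\sigma+\sum_d\Gamma(\beta_d,\gamma)\Big\}. \tag{17}
$$

Consider $\gamma=\gamma(t)=\rho^2/(u_0(\rho+\delta t))$ with $|t|\le1$. For $y=\rho+\delta p_d$ with $|p_d|\le R$, the maximizing $z$ solves $\varphi'(z)=u_0(1+\delta p_d/\rho)(1+\delta t/\rho)$. By (A.4),

$$
z=z_0+\chi\delta(p_d+t)+O(\delta^2R^2).
$$

Here $\partial_y\Gamma=z$ and $\partial_\gamma\Gamma=-\varphi(z)$, and so

$$
\Gamma(\rho+\delta p_d,\gamma)-\Gamma(\rho,\gamma)=\delta z_0p_d+\chi\delta^2\big(\tfrac12p_d^2+tp_d\big)+O(\delta^3R^3), \tag{18}
$$

$$
\partial_\gamma\Gamma(\rho+\delta p_d,\gamma)=-\varphi(z_0)-u_0\chi\delta(p_d+t)+O(\delta^2R^2). \tag{19}
$$

By convexity of $\varphi$, every $y\in[0,\rho]$ has a maximizing $z$ in $[0,2z_0]$. Hence $\Gamma(\cdot,\gamma)$ has slopes in $[0,2z_0]$ on that interval. Also, $\Gamma(0,\gamma)=0$.

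For $\sigma\le9$, the unique maximizer of (17) at $x^\circ$ is $\beta=0$. Indeed, $\alpha(\beta)\le\alpha(0)$, and the facility at distance $\Delta/4$ from $d$ satisfies $\alpha_g(\beta)\le\alpha_g(0)-\beta_d$. The objective therefore exceeds its value at zero by at most $(1+2z_0-\Lambda)\mathbf 1^\top\beta$, which is negative for $\beta\ne0$.

For $\sigma=10$, write $\beta=\rho\mathbf 1+\delta p$. Keeping only the designated sites in the minimum (1) gives an upper bound $U(\beta)$ on the objective of (17) at $x^\circ$. The bound is exact on $[\rho-\delta R,\rho]^m$. The facility of a triple $(d,d',\kappa)$ contributes $\Lambda[c_{gd'}-\beta_{d'}-\delta(p_d-p_{d'}-\kappa)^+]$ to $U$. Consequently,

$$
U(\beta)=\text{constant}-\Lambda\delta\,e(p)+\sum_d\big[(\chi\delta b_d-z_0)\beta_d+\Gamma(\beta_d,\gamma)\big], \tag{20}
$$

where $e(p)=|p_{d_r}|+\sum_{(d,d',\kappa)\in\mathcal A'}(p_d-p_{d'}-\kappa)^+$.

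Every $p$ is within $e(p)$ of $P$ in the maximum norm. To see this, regard $(d,d',\kappa)$ as an arc from $d'$ to $d$ of length $\kappa$. There are no negative cycles because $P\ne\emptyset$. Using shortest-path distances, set $p'_d=\min_{d'}\{p_{d'}+\operatorname{dist}(d',d)\}$. Then $p'$ satisfies $\mathcal A'$. Summing violations along a shortest path gives $0\le p_d-p'_d\le e(p)-|p_{d_r}|$. The point $p'-p'_{d_r}\mathbf 1$ is as required.

Each bracket in (20) is $2z_0$-Lipschitz in $\beta_d$. Moving to this point of $P$ therefore increases $U$ by at least $(\Lambda-2mz_0)\delta e(p)$. Thus all maximizers of $U$ have $p\in P$, where $U$ is exact. It follows that $U$ and (17) have the same maximizers.

On $P$, equations (18) and (20) give

$$
U(\beta)=\text{constant}+\chi\delta^2m_0\big[E_t(p)+O(\delta R^4)\big],
$$

with the constant independent of $p$. For small $\delta_\varphi$, the error in brackets is at most $t_0/2$. Hence, for $|t|\le t_0$, every maximizer satisfies (14), and therefore (15) and (16).

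**Step 5: The optimal multiplier and allocation.** Let $\Phi(x,\gamma)=\varepsilon\gamma+\frac1{10}\sum_\sigma\mathcal V(x,\gamma,\xi^\sigma)$, using (17) to define it for all real $x$. It is jointly convex, and finite near $(x^\circ,\gamma(t))$ for $|t|\le t_0$.

The subdifferential of a maximum over a compact, continuous family of convex functions is the convex hull of the subdifferentials of the active functions [14]. Thus $\partial\Phi(x^\circ,\gamma(t))$ is the convex hull of the vectors

$$
(\bar\alpha,\zeta)=\Big(\frac{9\alpha(0)+\alpha(\beta)}{10},\ \ \varepsilon+\frac1{10}\sum_d\partial_\gamma\Gamma(\beta_d,\gamma(t))\Big),
$$

where $\beta=\rho\mathbf 1+\delta p$ ranges over the maximizers for $\sigma=10$. By (19),

$$
\zeta=\frac{u_0\chi\delta m_0}{10}\Big[-4R_0-\sum_vp_v-Nt+O(\delta R^3)\Big].
$$

By (16), this is negative at $t=t_0$ and positive at $t=-t_0$. Since $\gamma(t_0)<\gamma(-t_0)$, the convex function $\Phi(x^\circ,\cdot)$ has a global minimizer $\gamma^*=\gamma(t^*)$ with $|t^*|<t_0$.

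At this multiplier, every facility $g\ne g^*$ has $\bar\alpha_g\le\Delta-(\rho-\delta R)/10<0$. For the remaining facility,

$$
\bar\alpha_{g^*}=\frac{9c^*+c^*-\rho-\delta p_{v^*}}{10}=\frac{\delta(\theta-p_{v^*})}{10}. \tag{21}
$$

Suppose the formula is satisfiable. By (15) and (21), every subgradient has a negative $g^*$-component. A small increase in $x_{g^*}$ then lowers $\Phi(\cdot,\gamma^*)$ below $F(x^\circ)$. Since $F\le\Phi(\cdot,\gamma^*)$, the allocation $x^\circ$ is not optimal.

Suppose the formula is unsatisfiable. Every subgradient then has a positive $g^*$-component. Optimality of $\gamma^*$ gives a subgradient of the form $(\bar\alpha,0)$, so

$$
F(x)\ge F(x^\circ)+\bar\alpha^\top(x-x^\circ)>F(x^\circ)
$$

for every feasible $x\ne x^\circ$. This proves (iii).

For (ii), repeat the analysis of (17) through the exact-penalty argument with $\Gamma=0$. The first nine scenarios again give $\beta=0$. In the tenth, the maximizers again lie in $P$, and all coefficients $\chi\delta b_d-z_0$ in (20) are negative. The unique maximizer is therefore the least element of the lattice $P$, which has $p_{v^*}<\theta$ by Theorem 3(ii). The same subgradient inequality shows that $x^\circ$ is the unique SAA solution.

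Finally, let $\Xi$ be a box containing every set $\xi^\sigma+[0,2z_0]^m$. The objective in (3) is still jointly convex. It is unchanged at $\gamma(t)$ for $|t|\le1$, because all maximizing displacements remain available. Step 5 therefore applies without change. □

**Corollary 1.** *Assume (A.1)–(A.3), and fix a function $\varphi$ with finitely many polynomial pieces, having rational coefficients and breakpoints. If $\varphi$ is piecewise linear on $[0,\infty)$, then problem (2) is solvable in polynomial time. Otherwise, it is NP-hard to decide whether the SAA allocation is suboptimal for (2), even when that allocation is unique and supplied with the input.*

*Proof.* The first case is Theorem 1. In the second, some piece of degree at least two covers an interval in $(0,\infty)$. Its second derivative is positive at a rational interior point, so (A.4) holds and Theorem 4 applies. □

**Remark 3.** In the instances of Theorem 4, comparing any optimal allocation with $x^\circ$ decides satisfiability. Step 4 with $t=0$ also shows that finding a maximizer of a single separation problem is NP-hard. For $\varphi(z)=z^2/2$, this is the quadratic program (4) with $C=I$, the one used in the experiments of [10].

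## 6 Conclusions

The two models recommended in [10] have different complexity on that paper's own test problem, unless P = NP. The $L_1$ model on a box is polynomially solvable. The quadratic model is NP-hard with $C=I$, ten scenarios, and Euclidean shipping costs, and the hardness concerns the allocation itself. Among the separable piecewise polynomial costs of Corollary 1, curvature on any interval of positive displacements is what separates the two cases. For quadratic costs with an entrywise nonnegative inverse matrix, the obstacle disappears at inverse-polynomial relative accuracy.

Our results do not cover the order-one Wasserstein distance on a box under an $L_p$-norm with $1<p<\infty$, since that cost is not separable. Theorem 3 shows that minimizing a submodular quadratic over a lattice polytope is NP-hard, but it relies on difference constraints and does not settle the question for boxes raised in [6].
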